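# Placement of Internal Models for Output Synchronization over Unknown Passive Links

Claude

*Autonomous unpublished manuscript*

**Abstract—** This note determines which nodes of a network must carry an internal model of a disturbance when the links are unknown passive dynamical systems. The nodes are identical single-input single-output systems that are incrementally output-feedback passive, input-to-state stable relative to a compact set, and have a globally Lipschitz output map. The disturbances are constants and sinusoids of known frequencies. We consider controllers made of linear internal models, with semisimple disturbance modes and driven by the relative outputs of neighbors, and of adaptive gains that stay bounded under bounded finite-energy errors. One such controller can synchronize all these networks, with bounded solutions, if and only if for each frequency the nodes carrying the model include (i) a connected component of the complement graph, and (ii) either all disturbed nodes or all nodes but one. The same condition is necessary and sufficient for a linear time-invariant controller with the same measurements to synchronize all RLC networks. In particular, on a graph of diameter at least three, every node must model every frequency, even one that acts on a single node.

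**Index Terms—** Output synchronization, incremental passivity, internal model principle, dynamic links, complement graph.

## I. Introduction

Disturbances that differ from node to node destroy the synchronization of identical systems, and the internal model principle [2] is the usual way to restore it. In a network, one must also decide where the model is stored. Existing designs put a common model at every node [3], [4], or a model of all the disturbances at every edge [5].

Kim and De Persis [1] obtained a much more economical design for incrementally output-feedback passive (iOFP) systems. In their Theorem 1, each node models only its own disturbance and measures only relative outputs, and any connected graph is allowed. They then considered nodes that are physically coupled by passive dynamical links, as in an electrical network. In that setting they proved the economical design to work on the complete graph with equal weights [1, Proposition 2 and Corollary 2], and left other graphs open. Dynamic links on general graphs are also treated in [6], [7], but the controllers there measure absolute outputs or local states.

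This leads to the following question. *If the links are passive but otherwise unknown, which nodes need to know the model of a given disturbance?*

We answer it for scalar outputs and disturbances of known frequencies, within the two controller classes of Section II. One class consists of all linear time-invariant (LTI) controllers driven by the relative outputs of neighbors. The other combines linear internal models with adaptive gains such as those of [1]. The answer is the same for both (Theorem 1), and it depends on the *complement* of the graph. If the complement is connected, the model must be present at every node. Otherwise it suffices to place it at the disturbed nodes and at one component of the complement, and we give a controller that does so without a strong coupling condition (Theorem 2). We also find exactly which weighted graphs support the controllers of [1] (Corollary 2). Finally, when the complement is connected and not bipartite, the average disturbance cannot be canceled (Corollary 3). This was observed in [3] for one particular design.

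The necessity part is related to converse passivity theorems [8], [9], which test a system against all passive environments. Those theorems do not apply directly here, since the environment has only one scalar element per link and one element shared by all nodes. Our controllers are in fact not passive in general. The result also differs from the internal model principle of [10], which concerns a model of the synchronous trajectory. We borrow the storage function for the nodes from [1], [3], convexification by time shifts from [11], and the idea of an energy tank from robotics [12]. Lemma 2 is an elementary relative of the results on stable determinantal polynomials in [13, Section 6].

*Notation:* Throughout, $\mathcal G$ is a connected undirected graph on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}=a_{ji}$ that are positive on edges and zero elsewhere. Its weighted incidence matrix $B=[b_{ig}]$ has one column per edge, and $\lambda_2$ is the least positive eigenvalue of the Laplacian $L=BB^\top$. The complement $\mathcal G^c$ joins two distinct nodes exactly when $\mathcal G$ does not. We write $1_{\mathcal V}$ for the indicator vector of $\mathcal V\subseteq\mathcal N$, $\mathbf 1$ for a vector of ones, and $e_i$ for a unit vector. We set $\Pi:=I-\mathbf 1\mathbf 1^\top/N$ and $\tilde y:=\Pi y$. Dropping an index denotes stacking. The imaginary unit is $\mathbf i$. The symbols $^*$, $^+$ and $\hat{\ }$ denote the conjugate transpose, the pseudoinverse and the Laplace transform.

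## II. Problem Formulation

The nodes are the systems
$$\dot x_i=f(x_i,u_i,d_i),\qquad y_i=h(x_i),\qquad u_i=c_i-\sum_g b_{ig}v_g,\tag{1}$$
where the output $y_i$, the control $c_i$ and the disturbance $d_i$ are scalars. The map $f$ is locally Lipschitz, and $h$ is $C^1$ and globally Lipschitz. The systems are iOFP: there are $\sigma\in\mathbb R$ and a $C^1$ function $\Phi(x_i,x_j)$, bounded above and below by class $\mathcal K_\infty$ functions of $\|x_i-x_j\|$, such that along any two solutions
$$\dot\Phi\le\sigma(y_i-y_j)^2+(y_i-y_j)(u_i+d_i-u_j-d_j).\tag{2}$$
As in [1, Section IV], they are also input-to-state stable (ISS) relative to a compact set, so bounded inputs produce bounded states.

The links are the systems
$$\dot\eta_g=\psi_g(\eta_g,\varrho_g),\qquad v_g=\varphi_g(\eta_g,\varrho_g),\qquad \varrho=B^\top y.\tag{3}$$
Their maps are locally Lipschitz, and $\dot\Psi_g\le v_g\varrho_g$ for some $C^1$, positive definite and radially unbounded $\Psi_g(\eta_g)$. Static links are allowed. A network with all these properties is called *admissible*. The links in our counterexamples will satisfy the stronger inequality used in [1],
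$$\dot\Psi_g\le-\varrho_g^2+v_g\varrho_g.\tag{4}$$

Fix any $\mu>0$. An *RLC network* is a linear network in which, in transfer function form,
$$u_i+d_i=\Big(\mu+\alpha_0s+\frac{\beta_0}{s}\Big)y_i,\qquad v_g=\Big(1+\frac{\alpha_gs}{1+\tau s}+\frac{\beta_g}{s+\tau}\Big)\varrho_g.\tag{5}$$
Here $\alpha_0,\tau>0$ and $\beta_0,\alpha_g,\beta_g\ge0$, and branches with zero coefficient are omitted. With the stored energies as storage functions, these networks are admissible with $\sigma=-\mu$, and they satisfy (4).

Let $\Omega\subset[0,\infty)$ be a finite set of frequencies, and let $\omega\in\Omega$ act on the nonempty set of nodes $\mathcal D_\omega$. That is,
$$d_i=\sum_{\omega\in\Omega}R_\omega w_{i\omega},\qquad\dot w_{i\omega}=S_\omega w_{i\omega},\qquad w_{i\omega}=0\ \text{ for } i\notin\mathcal D_\omega,\tag{6}$$
where $S_0=0$, $R_0=1$, and $S_\omega=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix}$, $R_\omega=[1\ \ 0]$ for $\omega>0$.

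We consider finite-dimensional controllers
$$\dot\xi_i=F_i\xi_i+G_iy,\qquad\dot\kappa=\Gamma(\kappa,\tilde y),\qquad c_i=-C_i\xi_i-J_iy+\theta_i(\kappa,\tilde y),\tag{7}$$
in which $G_iy$ and $J_iy$ are linear functions of the differences $y_j-y_i$ with $j$ a neighbor of $i$. Node $i$ *hosts* $\omega$ if $\mathbf i\omega$ is an eigenvalue of $F_i$.

The controller is *LTI* if $\kappa$ and $\theta$ are absent. In that case the matrices $F_i$ are arbitrary. The controller is *adaptive* if the following hold.

1. For $\omega\in\Omega$, the eigenvalue $\mathbf i\omega$ of $F_i$ is semisimple whenever it is present.
2. The maps $\Gamma$ and $\theta$ are locally Lipschitz, and $\theta(\kappa,0)=0$.
3. For each $\kappa(0)$ and $b>0$ there is a compact set that contains $\kappa(t)$, $0\le t\le t_1$, for every $t_1$ and every continuous input with $\sup_{[0,t_1]}\|\tilde y\|\le b$ and $\int_0^{t_1}\|\tilde y\|^2\le b$.

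Both the node and the edge adaptive laws of [1] satisfy the last two conditions. We do not require $\Gamma$ and $\theta$ to be distributed, although they will be in our design.

A controller *synchronizes* a network if $\tilde y(t)\to0$ for all initial conditions and all disturbances (6). It is *robust* if it synchronizes every admissible network on $\mathcal G$ and all closed-loop solutions are bounded. Given sets $\mathcal H_\omega\subseteq\mathcal N$, the problem is to decide whether this can be achieved when only nodes of $\mathcal H_\omega$ may host $\omega$.

## III. Placement of the Internal Models

### A. A necessary and sufficient condition

**Theorem 1.** *In the setting of Section II, the following are equivalent.*

*(a) There is a robust adaptive controller in which each $\omega\in\Omega$ is hosted only by nodes of $\mathcal H_\omega$.*

*(b) There is an LTI controller that synchronizes every RLC network and in which each $\omega\in\Omega$ is hosted only by nodes of $\mathcal H_\omega$.*

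*(c) For each $\omega\in\Omega$,*

- *(c1) $\mathcal H_\omega$ contains a connected component of $\mathcal G^c$, and*
- *(c2) $\mathcal D_\omega\subseteq\mathcal H_\omega$ or $|\mathcal H_\omega|=N-1$.*

**Remark 1.** The networks used to prove necessity satisfy (4) and have $\sigma=-\mu$, with $\mu$ as large as we wish. Thus the strong coupling condition $\lambda_2>\sigma$ does not help, whatever its margin. These networks are chosen after the controller, so the theorem does not restrict designs for one known network.

Sufficiency is proved in the next subsection, and necessity in Section IV. The theorem has the following immediate consequence.

**Corollary 1.** *If $\mathcal G^c$ is connected, every node of a robust adaptive controller hosts every $\omega\in\Omega$. Otherwise, the least possible number of hosts of $\omega$ is*
$$\min\Big\{N-1,\ \min_{\mathcal T}|\mathcal T\cup\mathcal D_\omega|\Big\},$$
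*where $\mathcal T$ ranges over the components of $\mathcal G^c$.*

If $\mathcal G^c$ is disconnected, then $\mathcal G$ has a spanning complete bipartite subgraph. Hence the first case of the corollary applies whenever $\mathcal G$ has diameter at least three, or has all degrees below $N/2$.

### B. Controllers at the hosts

Suppose that (c) holds. For each $\omega$, choose $a_\omega>0$ and a nonempty set $\mathcal T_\omega\subseteq\mathcal H_\omega$ whose nodes are adjacent to all nodes outside $\mathcal T_\omega$. The component in (c1) is such a set. If $\mathcal H_\omega=\mathcal N$, take $\mathcal T_\omega=\mathcal N$. Each $i\in\mathcal H_\omega$ can then measure
$$\rho_{i\omega}:=\sum_{j\in\mathcal H_\omega}a_{ij}(y_j-y_i)+a_\omega\,(1_{\mathcal T_\omega})_i\sum_{j\notin\mathcal T_\omega}(y_j-y_i).\tag{8}$$

**Theorem 2.** *Under (c), the controller*
$$\begin{aligned}\dot\xi_{i\omega}&=S_\omega\xi_{i\omega}-R_\omega^\top\rho_{i\omega},&&i\in\mathcal H_\omega,\\ \dot\kappa_g&=\delta_g\varrho_g^2,&&\delta_g>0,\\ c_i&=-\sum_{\omega:\,i\in\mathcal H_\omega}R_\omega\xi_{i\omega}-\sum_gb_{ig}\kappa_g\varrho_g\end{aligned}\tag{9}$$
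*is robust. With the gains $\kappa_g$ removed, it synchronizes every admissible network with $\sigma<0$.*

**Remark 2.** The second term of (8) is one-directional: nodes in $\mathcal T_\omega$ react to the other nodes, and there is no matching term in the opposite direction. The proof shows that this asymmetry disappears after projection by $\Pi$.

*Proof:* Fix $\omega$ and omit it from the notation. Let $L_{\mathcal H}$ be the Laplacian of the subgraph induced by $\mathcal H$, padded with zeros, and define
$$X:=L_{\mathcal H}+a\big[(N-|\mathcal T|)\operatorname{diag}(1_{\mathcal T})+1_{\mathcal T}1_{\mathcal T}^\top\big]\ge0.$$
The matrix in brackets maps $\mathbf 1$ to $N1_{\mathcal T}$. Therefore
$$X\Pi=L_{\mathcal H}+a\big[(N-|\mathcal T|)\operatorname{diag}(1_{\mathcal T})-1_{\mathcal T}1_{\mathcal N\setminus\mathcal T}^\top\big].$$
Setting $\rho_i=0$ and $\xi_i=0$ outside $\mathcal H$, we obtain $\rho=-X\Pi y$. Let $P:=\Pi X\Pi\ge0$.

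We claim that $\Pi e_i\in\operatorname{im}P$ for $i\in\mathcal H\cup\mathcal D$. It suffices to show that every $z\perp\mathbf 1$ with $z^\top Xz=0$ vanishes on $\mathcal H\cup\mathcal D$. If $\mathcal H=\mathcal N$, then $Lz=0$, so $z=0$. Otherwise $|\mathcal T|<N$, so $z$ vanishes on $\mathcal T$. Every other host is adjacent to $\mathcal T$ and $z^\top L_{\mathcal H}z=0$, so $z$ vanishes on $\mathcal H$. If $|\mathcal H|=N-1$, this forces $z=0$. The claim now follows from (c2).

Thus $\tilde\xi:=(\Pi\otimes I)(\xi-w)$ lies in the image of $P\otimes I$. It satisfies
$$\dot{\tilde\xi}=(I\otimes S)\tilde\xi+(P\otimes R^\top)y.$$
The function $V:=\frac12\tilde\xi^\top(P^+\otimes I)\tilde\xi$ is positive definite on that image. Since $S$ is skew-symmetric,
$$\dot V=\tilde\xi^\top(P^+P\otimes R^\top)y=\tilde y^\top(I\otimes R)(\xi-w).\tag{10}$$

Now restore the index $\omega$, and let $W_1:=\frac1{2N}\sum_{i,j}\Phi(x_i,x_j)$. Summing (2) and using (10), we have
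$$\dot W_1\le\sigma\|\tilde y\|^2+\tilde y^\top(u+d)=\sigma\|\tilde y\|^2-\sum_\omega\dot V_\omega-\sum_g\kappa_g\varrho_g^2-v^\top\varrho.$$
Choose $\kappa_\star>0$ with $\kappa_\star\lambda_2>\sigma$. Then the function
$$W:=W_1+\sum_\omega V_\omega+\sum_g\Psi_g+\sum_g\frac{(\kappa_g-\kappa_\star)^2}{2\delta_g}$$
satisfies $\dot W\le-(\kappa_\star\lambda_2-\sigma)\|\tilde y\|^2$.

Consequently $x_i-x_j$, $\eta$, $\kappa$ and $\xi_{i\omega}-\xi_{j\omega}$ are bounded on the maximal interval of existence. If $\mathcal H_\omega\ne\mathcal N$, some $\xi_{j\omega}$ is identically zero. If $\mathcal H_\omega=\mathcal N$, then $\sum_i\rho_{i\omega}=0$, so $\sum_i\xi_{i\omega}$ has constant norm. In both cases $\xi$ is bounded.

Since $h$ is globally Lipschitz, $\varrho$ is bounded, and hence so is $u$. The ISS property then bounds $x$. The solution is therefore global and bounded. Moreover, $\tilde y$ is square integrable with bounded derivative, so $\tilde y\to0$ by Barbalat's lemma.

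Without the gains $\kappa_g$, omit the last sum in $W$. This gives $\dot W\le\sigma\|\tilde y\|^2$, and the same argument applies when $\sigma<0$. ∎

Hence (c) implies both (a) and (b).

## IV. Necessity of the Placement Condition

Let $K(s)$ be the $N\times N$ matrix with rows $C_i(sI-F_i)^{-1}G_i+J_i$, and let $F:=\operatorname{diag}(F_1,\dots,F_N)$. Then $K\mathbf 1=0$, and $K_{ij}=0$ for distinct nonadjacent $i,j$. We call the controller *reciprocal at $\omega$* if $\Pi K$ has at most a simple pole at $\mathbf i\omega$ and its residue there is Hermitian. We first show that both controller classes must be reciprocal, and then derive (c).

Fix a spanning tree, number its edges $1,\dots,N-1$, and let $B_0$ consist of the corresponding columns of $B$. Define
$$z:=B_0^\top y,\qquad U:=B_0(B_0^\top B_0)^{-1},\qquad Q:=U^\top U>0,$$
$$Z(s):=U^\top\big(\mu I+L+K(s)\big)U.$$
We have $UB_0^\top=B_0U^\top=\Pi$, so $\tilde y=Uz$ and $\Pi K=B_0(U^\top KU)B_0^\top$. Thus reciprocity means that $Z$ has at most a simple pole at $\mathbf i\omega$, with Hermitian residue. By Lemma 1 in the Appendix, no entry of $Q$ is zero.

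### A. Linear time-invariant controllers

**Proposition 1.** *If an LTI controller is not reciprocal at some $\omega\ge0$, then some RLC network has a disturbance-free solution for which $\tilde y$ grows exponentially.*

*Proof:* Suppose that there is no such network. For $\operatorname{Re}s>0$, define the cone
$$\mathcal S(s):=\{\zeta\ne0:|\arg\zeta|<|\arg s|\}\cup[0,\infty).$$
Let $p,\zeta_1,\dots,\zeta_{N-1}\in\mathcal S(s)$ with $p\neq0$. Then $p$ is a positive combination of $s$ and $1/s$. For small $\tau$, each $\zeta_g$ is a nonnegative combination of $s/(1+\tau s)$ and $1/(s+\tau)$. Hence there is an RLC network whose node admittance at $s$ is $\mu+p$, whose tree links have admittances $1+\zeta_g$ at $s$, and whose other links are $v_g=\varrho_g$.

If $s$ is not an eigenvalue of $F$, it follows that
$$\det\big(pQ+\operatorname{diag}\zeta+Z(s)\big)\ne0.\tag{11}$$
Indeed, a null vector $z$ would make
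$$\big[(\mu+p)I+L+K(s)+B_0(\operatorname{diag}\zeta)B_0^\top\big]Uz$$
a multiple of $\mathbf 1$. The bracketed matrix maps $\mathbf 1$ to $(\mu+p)\mathbf 1\neq0$, so it would have a null vector $y$ with $\Pi y=Uz\ne0$. The real or imaginary part of the corresponding closed-loop mode $ye^{st}$ would be a growing solution.

If $Z$ has no pole at $\mathbf i\omega$, the controller is reciprocal. Otherwise let $m\ge1$ be the order of the pole and $A\ne0$ its leading coefficient. We claim that
$$\det(pQ+\operatorname{diag}\zeta+\lambda^{-m}A)\ne0\quad\text{if }\operatorname{Re}\lambda>0,\ \ p,\zeta_g\in\mathcal S(\lambda),\ \ p\ne0.\tag{12}$$
For $\lambda'$ in a small disc about $\lambda$ and all small $\epsilon>0$, the numbers $\epsilon^{-m}p$ and $\epsilon^{-m}\zeta_g$ lie in $\mathcal S(\mathbf i\omega+\epsilon\lambda')$. By (11), the function
$$\lambda'\mapsto\det\big(pQ+\operatorname{diag}\zeta+\epsilon^mZ(\mathbf i\omega+\epsilon\lambda')\big)$$
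has no zero in the disc. As $\epsilon\to0$, it converges uniformly to the determinant in (12), viewed as a function of $\lambda'$. That rational function is not identically zero, because $pQ+\operatorname{diag}\zeta$ has positive definite Hermitian part. Hurwitz's theorem gives (12).

Next, let $\gamma\ne0$ be an eigenvalue of $Q^{-1}A$, and let $\vartheta_0:=\arg(-\gamma)\in(-\pi,\pi]$. By (12) with $\zeta=0$, we never have $-\gamma\lambda^{-m}\in\mathcal S(\lambda)$. Taking $\lambda=1$ excludes $\vartheta_0=0$. Taking $\lambda=e^{\mathbf i\vartheta}$, with $\vartheta$ of the sign of $\vartheta_0$, shows that there is no $\vartheta$ with
$$\frac{|\vartheta_0|}{m+1}<|\vartheta|<\min\Big\{\frac{|\vartheta_0|}{m},\frac\pi2\Big\}.$$
This forces $m=1$ and $\vartheta_0=\pi$. Thus $Q^{-1}A$ has real eigenvalues if $m=1$, and is nilpotent if $m\ge2$. In either case, $\operatorname{tr}(Q^{-1}A')$ is real for $A':=\mathbf i^{-m-1}A$.

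Let $D$ be a real diagonal matrix, and suppose that $\det(xQ+D+A')$ has a root with $\operatorname{Im}x<0$. Then $p=\mathbf ix$ is a root of $\det(pQ+\mathbf iD+\mathbf i^{-m}A)$ with positive real part. First replace $\mathbf iD$ by $\mathbf iD+\epsilon I$ for small $\epsilon>0$. Then replace $\mathbf i^{-m}$ by $\lambda^{-m}$, with $\operatorname{Re}\lambda>0$ and $\lambda$ close to $\mathbf i$. The root moves continuously, while $\mathcal S(\lambda)$ exhausts the open right half-plane as $\lambda\to\mathbf i$. This contradicts (12).

All roots $x$ therefore satisfy $\operatorname{Im}x\ge0$. Their sum $-\operatorname{tr}(Q^{-1}(D+A'))$ is real, so they are all real. By Lemma 2, $A'$ is Hermitian. Then $Q^{-1}A'$ is diagonalizable and nonzero, so it is not nilpotent. Hence $m=1$ and $A=-A'$ is Hermitian, and the controller is reciprocal at $\omega$. ∎

### B. Adaptive controllers

Proposition 1 leaves open the possibility that an adaptive gain grows until it dominates the links. We now exclude this. Suitable passive links can draw energy from a nonreciprocal controller faster than its gains dissipate it.

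**Proposition 2.** *Suppose that an adaptive controller is not reciprocal at some $\omega\in\Omega$, and let the nodes be $\dot y_i=-\mu y_i+u_i+d_i$. For every $\kappa(0)$, there are admissible links of dimension at most two that satisfy (4), and a disturbance-free solution starting from $\kappa(0)$, such that $\tilde y\not\to0$ and $\int_0^\infty\|\tilde y\|^2=\infty$.*

*Proof:* Let $v_g=\varrho_g+q_g$ on the tree and $v_g=\varrho_g$ elsewhere, and take $y(0)=0$ and $\xi(0)=0$. We prescribe a smooth signal $z(t)$, compute the required $q(t)$, and construct the links last. Multiplying the node equations by $U^\top$ gives
$$q=q^{\rm lin}+U^\top\theta(\kappa,Uz),\qquad q^{\rm lin}:=-\big(sQ+Z(s)\big)z.\tag{13}$$
The one remaining node equation determines the mean of $y$, which does not affect (13).

*Step 1: Pulses.* Let $\Delta(s):=\det(sI-F)$. A *pulse* is a signal $z=\Delta(d/dt)\phi$, where $\phi$ is smooth, compactly supported and $\mathbb R^{N-1}$-valued. Since $\Delta(s)(sI-F)^{-1}$ is a polynomial matrix, the responses $\xi$ and $q^{\rm lin}$ are linear combinations of derivatives of $\phi$. In particular, they vanish outside the support of $\phi$.

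Put $\mathsf E_g(z):=\int z_gq_g^{\rm lin}\,dt$, and let $\mathcal C$ be the closure of the set of pairs $(\mathsf E(z),\int\|z\|^2)$ over all pulses. Pulses can be scaled, and they can be concatenated with disjoint supports. Hence $\mathcal C$ is a closed convex cone.

Let $\mathbf a\in\mathbb C^{N-1}$, and let $\nu\ne0$ be real with $\Delta(\mathbf i\nu)\ne0$. Take
$$\phi(t)=\chi(t/k)\operatorname{Re}\big(\mathbf ae^{\mathbf i\nu t}/\Delta(\mathbf i\nu)\big),$$
where $\chi$ is smooth and compactly supported with $\int\chi^2=2$. Up to uniform errors $O(1/k)$ on an interval of length $O(k)$, the signals $z$ and $q^{\rm lin}$ are $\chi(t/k)$ times sinusoids with phasors $\mathbf a$ and $-(\mathbf i\nu Q+Z(\mathbf i\nu))\mathbf a$. Dividing the integrals by $k$ and letting $k\to\infty$, we obtain
$$\Big(\big(-\operatorname{Re}[\bar{\mathbf a}_g((\mathbf i\nu Q+Z(\mathbf i\nu))\mathbf a)_g]\big)_g,\ \|\mathbf a\|^2\Big)\in\mathcal C.\tag{14}$$

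*Step 2: Charging every link.* Divide (14) by $\nu$ and let $\nu\to\infty$, with $\mathbf a=e_g\pm\mathbf ie_l$ and $g\ne l$. Since $Z$ is proper, the limit is $(\pm Q_{gl}(e_g-e_l),0)$. Because $Q_{gl}\ne0$, the cone contains $(\mathsf E,0)$ for every $\mathsf E\perp\mathbf 1$. In words, fast oscillations move energy between the links at negligible cost.

By semisimplicity, $Z$ has at most a simple pole at $\mathbf i\omega$. Its residue $A$ is therefore not Hermitian, and we can choose $\mathbf a$ with $\operatorname{Im}(\mathbf a^*A\mathbf a)\ne0$. Multiply (14) by $|\nu-\omega|$ and let $\nu\to\omega$ from either side. The two limits are
$$\big(\pm(\operatorname{Im}[\bar{\mathbf a}_g(A\mathbf a)_g])_g,\ 0\big),$$
and in one of them the entries have positive sum. Together with the previous paragraph, this gives $(\mathbf 1,0)\in\mathcal C$.

Call a pulse *small* if $\int\|z\|^2\le1$, $\sup\|z\|\le1$, and $\int_{-\infty}^tz_gq_g^{\rm lin}\ge-1$ for all $t$ and $g$. Since $(\mathbf 1,0)\in\mathcal C$, for each $\Lambda>0$ there is a pulse with $\int\|z\|^2=1$ and $\mathsf E_g\ge\Lambda$ for all $g$. Concatenate $k$ copies of it, each scaled by $k^{-1/2}$. These integrals are unchanged, and for large $k$ the resulting pulse is small.

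*Step 3: The solution.* Fix a nonzero small pulse $z^\circ$. Build $z$ on $[0,\infty)$ in consecutive stages. Stage $k$ consists of a small pulse with all $\mathsf E_g\ge\Lambda_k$, followed by a translate of $z^\circ$.

Up to the end of stage $k$, we have $\|z\|\le1$ and $\int\|z\|^2\le2k$. By conditions 2 and 3 on adaptive controllers, $\|\theta\|$ is bounded there by a constant multiple of $\|z\|$. Thus there is $\gamma_k\ge0$, *independent of the numbers $\Lambda_j$*, that bounds $\int|z_g(U^\top\theta)_g|$ over the first $k$ stages for all $g$.

Choose $\Lambda_k:=\gamma_{k+1}+2$. For $t$ in stage $k+1$, $k\ge1$, we get
$$\int_0^tz_gq_g\ \ge\ \sum_{j=1}^k(\Lambda_j-1)-2-\gamma_{k+1}\ \ge\ k-2.$$
The energy supplied to each tree link therefore tends to infinity. The signal $q_g$ is locally Lipschitz, so Lemma 3 provides a link and an initial state that produce $v_g=z_g+q_g$ from $\varrho_g=z_g$. With these links, the prescribed signals solve the closed-loop equations. The pulse $z^\circ$ recurs infinitely often, which proves the claim. ∎

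### C. Completion of the proof of Theorem 1

Assume (a) or (b), and fix $\omega\in\Omega$. By Propositions 1 and 2, the controller is reciprocal at $\omega$. Let $A$ be the residue of $Z$ at $\mathbf i\omega$, so that $P:=B_0AB_0^\top=P^*$ is the residue of $\Pi K$. We first show that
$$\Pi e_k\in\operatorname{im}P,\qquad k\in\mathcal D_\omega.\tag{15}$$

Use the RLC network $\dot y_i=-\mu y_i+u_i+d_i$, $v=\varrho$, with $y(0)=0$, $\xi(0)=0$ and $d=e_k\cos\omega t$. Then $z\to0$. Also $\theta\to0$ when it is present, because $\kappa$ is bounded. For $\operatorname{Re}s>0$, away from the poles of $Z$,
$$(sQ+Z(s))\hat z(s)=U^\top\Big(\frac{s}{s^2+\omega^2}e_k+\hat\theta(s)\Big).$$
Let $\mathbf a^*A=0$, so that $\mathbf a^*Z(s)$ is bounded near $\mathbf i\omega$. Set $s=\mathbf i\omega+\epsilon$, multiply by $\epsilon\mathbf a^*$, and let $\epsilon\downarrow0$. Both $\epsilon\hat z$ and $\epsilon\hat\theta$ tend to zero, so $\mathbf a^*U^\top e_k=0$. Thus $U^\top e_k\in\operatorname{im}A$. Since $B_0^\top$ is onto, (15) follows.

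If $\mathcal H_\omega=\mathcal N$, then (c1) and (c2) hold. Assume that there is $l\notin\mathcal H_\omega$, and write
$$K(s)=\Pi K(s)+\mathbf 1r(s)^\top,\qquad r(s)^\top:=\mathbf 1^\top K(s)/N.$$
Row $l$ of $K$ has no pole at $\mathbf i\omega$. Hence $r(s)$ and $K(s)$ have at most simple poles there. Their residues $r$ and $M$ satisfy $M=P+\mathbf 1r^\top$ and $r^\top\mathbf 1=0$. Since $P$ is Hermitian,
$$M_{ij}-\overline{M_{ji}}=r_j-\overline{r_i},\qquad i,j\in\mathcal N.\tag{16}$$

The rows of $M$ outside $\mathcal H_\omega$ vanish. By (16), including the case $i=j$, the vector $r$ takes a single real value outside $\mathcal H_\omega$. The left side of (16) also vanishes along each edge of $\mathcal G^c$, so this value propagates along such edges.

If (c1) fails, every component of $\mathcal G^c$ contains a node outside $\mathcal H_\omega$. Then $r$ is constant, and $r^\top\mathbf 1=0$ gives $r=0$. Hence $P=M$, and row $l$ of $P$ vanishes. This contradicts (15), because no entry of $\Pi e_k$ is zero.

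If (c2) fails, there are distinct $k,l\notin\mathcal H_\omega$ with $k\in\mathcal D_\omega$. Rows $k$ and $l$ of $P$ both equal $-r^\top$, whereas entries $k$ and $l$ of $\Pi e_k$ differ. This again contradicts (15). ∎

### D. Further consequences of reciprocity

For the disturbances (6), the controller of [1, Corollary 2] is (9) with $\mathcal H_\omega=\mathcal D_\omega$ and with $\rho_{i\omega}$ replaced by $-(Ly)_i$. Removing the gains $\kappa_g$ gives the controller of [1, Proposition 2].

**Corollary 2.** *The first of these controllers is robust if and only if, for each $\omega\in\Omega$, the weights $a_{ij}$ with $i\in\mathcal D_\omega$ and $j\notin\mathcal D_\omega$ are all equal. The second synchronizes every RLC network if and only if the same condition holds. The condition holds for every choice of the sets $\mathcal D_\omega$ exactly when $\mathcal G$ is complete with equal weights.*

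*Proof:* The residue of $K$ at $\mathbf i\omega$ is a positive multiple of $\operatorname{diag}(1_{\mathcal D_\omega})L$. If the controller is reciprocal, (16) shows that $r$ is constant on $\mathcal D_\omega$ and on its complement. Applied across the cut, (16) then shows that the weights there are equal.

Conversely, suppose that these weights are equal. Unless $\mathcal D_\omega=\mathcal N$, their common value $a_\omega$ is positive by connectivity. In either case $-(Ly)_i$ equals (8) with $\mathcal T_\omega=\mathcal H_\omega=\mathcal D_\omega$, and Theorem 2 applies. For the last assertion, take each singleton as $\mathcal D_\omega$. ∎

Reciprocity also limits what can be achieved when every node is a host.

**Corollary 3.** *Suppose that $\mathcal G^c$ is connected and not bipartite. For any robust adaptive controller, any admissible network, and any solution with $\xi(0)=0$,*
$$\lim_{\epsilon\downarrow0}\ \epsilon\int_0^\infty e^{-(\epsilon+\mathbf i\omega)t}\sum_ic_i(t)\,dt=0,\qquad\omega\in\Omega.$$
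*Thus the total control has no component at a disturbance frequency, and it cannot cancel the average disturbance.*

*Proof:* Each $j$ has a non-neighbor $i\ne j$, so $r_j(s)=-(\Pi K(s))_{ij}$ has at most a simple pole at $\mathbf i\omega$. Hence (16) holds, and the residues satisfy $r_j=\overline{r_i}$ along the edges of $\mathcal G^c$. An odd cycle and connectivity make $r$ real and constant, so $r=0$. Thus $\mathbf 1^\top K$ has no pole at $\mathbf i\omega$. The result follows from $\hat c=-K\hat{\tilde y}+\hat\theta$, since $\tilde y\to0$ and $\theta\to0$. ∎

## V. Examples

Consider first the path $1$–$2$–$3$ with unit weights. Let the nodes be $18\dot y_i=-y_i+u_i+d_i$, and let the links $\{1,2\}$ and $\{2,3\}$ have admittances
$$Y_1(s)=1+\frac{4s}{s+1},\qquad Y_2(s)=1+\frac9s.$$
Both links satisfy (4), and $\lambda_2=1>\sigma=-1$. Let a constant disturbance $d_1=\sqrt{91/3}\,w_1$ act on node 1 only. The controller of [1, Proposition 2] is then the integrator $\dot c_1=-\frac{91}3(y_1-y_2)$.

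With $Y_0(s):=1+18s$, the characteristic equation for the output differences is
$$\Big(Y_0+2Y_1+\frac{91}{3s}\Big)(Y_0+2Y_2)=Y_1Y_2.$$
At $s=\mathbf i$, the left side is $(7-\frac{25}3\mathbf i)\cdot3$ and the right side is $(3+2\mathbf i)(1-9\mathbf i)$. Both equal $21-25\mathbf i$. The closed loop therefore has a periodic solution that does not synchronize, so assuming boundedness does not repair this controller. The components of $\mathcal G^c$ are $\{2\}$ and $\{1,3\}$. By Theorem 1, node 1 alone is insufficient, while any two hosts suffice.

Next, consider the first graph of [1, Section V], which has four nodes and lacks only the edge $\{1,3\}$. The disturbances there have $\mathcal D_0=\{1,2\}$ and $\mathcal D_1=\{3,4\}$. The condition of Corollary 2 fails. However, $\{2\}$ and $\{4\}$ are components of $\mathcal G^c$, so (9) with $\mathcal T_0=\{2\}$ and $\mathcal T_1=\{4\}$ is robust without any additional internal model. Deleting the edge $\{2,4\}$ raises the least number of hosts of each frequency from two to three. Deleting $\{1,4\}$ as well raises it to four.

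## VI. Conclusion

We have characterized where linear internal models must be placed in order to synchronize scalar-output iOFP systems over unknown passive links, using the relative outputs of neighbors. For the LTI and adaptive controllers considered here, robustness to the links forces a Hermitian residue at each disturbance frequency. Local measurements turn this into a condition on the complement graph, and an explicit controller shows that the condition is sufficient. Discontinuous controllers and nonlinear internal models are not covered by these results.

## Appendix

**Lemma 1.** *No entry of $Q$ is zero.*

*Proof:* The diagonal entries are positive. Removing edge $g$ splits the tree into two parts. If $\mathcal V_g$ is either part, then $B_0^\top1_{\mathcal V_g}$ is a nonzero multiple of $e_g$. Hence $Ue_g$ is a nonzero multiple of $\Pi1_{\mathcal V_g}$. For $g\ne l$ the parts can be chosen disjoint, and then $1_{\mathcal V_g}^\top\Pi1_{\mathcal V_l}=-|\mathcal V_g||\mathcal V_l|/N\ne0$. ∎

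**Lemma 2.** *Let $Q$ be real, symmetric and positive definite, with no zero entry, and let $A$ be a complex matrix. If $\det(xQ+D+A)$ has only real roots for every real diagonal $D$, then $A=A^*$.*

*Proof:* Divide the determinant by $D_{kk}$ and let $D_{kk}\to\infty$. The limit is the determinant with row and column $k$ deleted, which is a nonzero polynomial in $x$. By Hurwitz's theorem, it has only real roots. Thus the hypothesis passes to all principal submatrices. Those of size one show that each $A_{gg}$ is real.

For $g\ne l$, the polynomial
$$(Q_{gg}x+D_{gg}+A_{gg})(Q_{ll}x+D_{ll}+A_{ll})-(Q_{gl}x+A_{gl})(Q_{gl}x+A_{lg})$$
has real roots and a positive leading coefficient, so it has real coefficients. The same is then true of the second product. Unless $A_{lg}=\overline{A_{gl}}$, that product has distinct real roots $x_0\pm\delta$. Choose $D$ so that both factors of the first product vanish at $x_0$. The polynomial becomes
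$$(Q_{gg}Q_{ll}-Q_{gl}^2)(x-x_0)^2+Q_{gl}^2\delta^2,$$
which has no real root. This is a contradiction. ∎

**Lemma 3.** *Let $z,q:[0,\infty)\to\mathbb R$ be locally Lipschitz, with $\int_0^tzq\to+\infty$. There is a locally Lipschitz time-invariant link with state $\eta\in\mathbb R^2$ that satisfies (4) with $\Psi=\frac12\|\eta\|^2$ and, from a suitable initial state, maps $\varrho=z$ to $v=z+q$.*

*Proof:* Choose $E_0$ so that $E(t):=E_0+\int_0^tzq\ge1$ for all $t\ge0$, and define
$$\eta^\circ(t):=\sqrt{\frac{2E(t)}{1+t^2}}\begin{bmatrix}1\\t\end{bmatrix}.$$
Since $\|\eta^\circ(t)\|\to\infty$, this curve is a closed subset of $\mathbb R^2$. It lies in the open half-plane $\eta_1>0$. Let $\chi$ be a smooth function that equals one on the curve and whose support lies in that half-plane. Extend $q$ by $q(t):=q(0)$ for $t<0$, and set
$$\dot\eta=\frac{\chi(\eta)}{\|\eta\|^2}\left(\eta_1^2\begin{bmatrix}-\eta_2\\\eta_1\end{bmatrix}+q\Big(\frac{\eta_2}{\eta_1}\Big)\varrho\,\eta\right),\qquad v=\varrho+\chi(\eta)\,q\Big(\frac{\eta_2}{\eta_1}\Big).$$
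The terms containing $\chi$ are defined to be zero outside its support.

These maps are locally Lipschitz, and $\dot\Psi=(v-\varrho)\varrho$ for every state and input. At $\eta^\circ(t)$ with $\varrho=z(t)$, the vector field has angular velocity $1/(1+t^2)$ and gives $\dot\Psi=z(t)q(t)$. These agree with the derivatives of the angle $\arctan t$ and the energy $E(t)$ of the curve. Hence $\eta^\circ$ is a solution, and its output is $z+q$. ∎

## References

[1] H. Kim and C. De Persis, "Adaptation and disturbance rejection for output synchronization of incrementally output-feedback passive systems," arXiv:1509.03840, 2015.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, pp. 457–465, 1976.

[3] H. Bai and S. Y. Shafi, "Output synchronization of nonlinear systems under input disturbances," arXiv:1312.6421, 2013.

[4] M. Andreasson, D. V. Dimarogonas, H. Sandberg, and K. H. Johansson, "Distributed control of networked dynamical systems: Static feedback, integral action and consensus," arXiv:1310.8620, 2013.

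[5] M. Bürger and C. De Persis, "Dynamic coupling design for nonlinear output agreement and time-varying flow control," *Automatica*, vol. 51, pp. 210–222, 2015.

[6] N. Monshizadeh and C. De Persis, "Output agreement in networks with unmatched disturbances and algebraic constraints," arXiv:1504.03609, 2015.

[7] J. Xiang, Y. Li, and D. J. Hill, "Cooperative output regulation of multi-agent network systems with dynamic edges," arXiv:1602.02598, 2016.

[8] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *International Journal of Control*, vol. 48, no. 1, pp. 65–88, 1988.

[9] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148, 2017.

[10] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, no. 5, pp. 1068–1074, 2011.

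[11] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *Journal of Mathematical Systems, Estimation, and Control*, vol. 3, no. 3, pp. 301–319, 1993.

[12] M. Franken, S. Stramigioli, S. Misra, C. Secchi, and A. Macchelli, "Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency," *IEEE Transactions on Robotics*, vol. 27, no. 4, pp. 741–756, 2011.

[13] A. Al Ahmadieh and C. Vinzant, "Determinantal representations and the image of the principal minor map," arXiv:2205.05267, 2022.
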